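# Sharp worst-case bounds for robust R-estimators and test statistics in the linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal B-robust and minimax R-estimators of regression slopes use scores that are constant in the tails. Their optimality refers to limits taken at a fixed error distribution. We take the worst case over an ε-contamination neighbourhood of a symmetric, strongly unimodal law *before* letting $n\to\infty$. The errors are i.i.d., the number $d$ of slopes is fixed, and the leverages vanish. For a class of clipped scores that includes the B-robust and minimax normal scores, asymmetric contamination of mass $O(n^{-1/4})$ can bias the slopes at order $n^{-1/2}$. The supremum over designs of the truncated asymptotic mean squared error of a contrast lies between $d/4$ and $d/4+1$ times the maximum asymptotic variance. With at least one nuisance slope, the supremum of the asymptotic size of the drop-in-dispersion test is exactly the tail probability of the equal mixture of $\chi^2_{d-1}$ and $\chi^2_d$ at the critical value. Neither quantity is inflated if the contamination is symmetric, or if the scores have a continuous, positive derivative on $[0,1]$.

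*Keywords:* R-estimation, contamination neighbourhood, uniform asymptotics, asymptotic size, waist inequality.

## 1. Introduction

Consider the linear model
$$y_i=\theta_0+x_i^T\theta+e_i,\qquad 1\le i\le n,\quad \theta\in\mathbb R^d,$$
with i.i.d. errors having d.f. $F$. For a nondecreasing function $J$ put $a(i)=J(i/(n+1))$, and for $w\in\mathbb R^n$ with order statistics $w_{(i)}$ put
$$D(w)=\sum_{i=1}^n a(i)w_{(i)}.$$
The estimate $\hat\theta$ of Jaeckel (1972) minimizes the dispersion $D$ of the residuals $y_i-x_i^T\theta$. Let $\omega$ be a subspace of dimension $q<d$. To test $\theta\in\omega$, McKean and Hettmansperger (1976) use the drop $S_n$: the minimum dispersion over $\omega$, less that over $\mathbb R^d$.

Wang and Wiens (1992) chose $J$ to optimize these procedures, either under a bound on the influence function or in the minimax sense. At the normal model their solutions are proportional to
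$$\Phi^{-1}(w)\qquad\text{and}\qquad \Phi^{-1}\Big(\frac{w-\varepsilon/2}{1-\varepsilon}\Big)\tag{1.1}$$
on a central interval, and constant on either side of it.

These criteria let $n\to\infty$ with $F$ fixed. A guarantee that holds throughout a neighbourhood, for all large $n$, requires the supremum over $F$ to be taken first. One might expect the order to be immaterial, since a fixed asymmetric error law does not bias the slopes asymptotically. We show that the variance and level guarantees do become uniform under symmetric contamination. Under arbitrary contamination they fail for the scores (1.1), and we find by how much. With ten slopes, for instance, a nominal 5% test of one slope has worst-case asymptotic size 0.94. The cause is a small cluster of nearly tied errors at the point where the scores are clipped.

The pointwise minimax theory comes from Huber (1964), Jaeckel (1971) and Wiens (1990). Rieder (1981) studied one- and two-sample rank tests in shrinking neighbourhoods. Omelka and Salibián-Barrera (2010) proved uniform asymptotic normality of S- and MM-estimators over contamination neighbourhoods. Non-normal limits were found by Knight (1998) for $L_1$ regression, and by Peng, Wang and Wang (2008) for the Theil–Sen estimator. We know of no earlier determination of the uniform risk or size of Jaeckel's method in multiple regression. Uniform normality fails here, so our upper bounds use Gaussian geometry instead, including a form of the waist inequality of Gromov (2003).

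Section 2 states the problems and Section 3 solves them. Section 4 gives numerical values and two examples.

## 2. Uniform optimality criteria

We fix $d$ and $\omega$, and make three assumptions throughout.

**(A1) Designs.** The $x_i$ may depend on $n$. They satisfy $\sum x_i=0$, $\sum x_ix_i^T=nI$ and $\max_i|x_i|=o(\sqrt n)$.

The first two conditions are a normalization. A design is *finite* if the $x_i$ take a fixed number of values $v_{nj}\to v_j$, with relative frequencies tending to $\xi_j>0$. We then write $\mathcal X$ for the convex hull of the $v_j$. Every finitely supported law with mean 0 and covariance $I$ arises in this way, by rounding the frequencies and standardizing again.

**(A2) Scores.** $J$ is absolutely continuous on $[0,1]$, with $J(1-w)=-J(w)$ and $\int J^2=1$. For some $u\in(\frac12,1]$, the derivative $J'$ vanishes outside $[1-u,u]$, and on $[1-u,u]$ it has bounded variation and a positive infimum.

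We call $J$ *clipped* if $u<1$, and *smooth* if $u=1$ and $J'$ is continuous. After scaling, the scores (1.1) are clipped and the Wilcoxon scores are smooth. Sign scores and unbounded scores are not covered.

**(A3) Neighbourhoods.** $G$ has a symmetric, strongly unimodal density $g$ and finite Fisher information, and $0<\varepsilon<\frac12$. The class $\mathcal G$ consists of all $F=(1-\varepsilon)G+\varepsilon H$ with finite Fisher information, and $\mathcal G^s$ of its symmetric members. The letter $\mathcal F$ denotes either class.

A d.f. with finite Fisher information has a bounded, uniformly continuous density $f$. Put
$$A(F)=\int_0^1 f(F^{-1}(w))J'(w)\,dw,\qquad V(F)=A(F)^{-2}.$$
For fixed $F$, the classical limits are
$$\sqrt n(\hat\theta-\theta)\Rightarrow N(0,V(F)I),\qquad 2A(F)S_n\Rightarrow\chi^2_{d-q}\quad\text{if }\theta\in\omega.\tag{2.1}$$
Define $A_*=\inf_{\mathcal F}A(F)$ and $V_*=A_*^{-2}$. Thus $V_*$ is the maximum asymptotic variance.

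**Lemma 1.** *Let $\Lambda(w)=(1-\varepsilon)g(G^{-1}(w/(1-\varepsilon)))$ on $(0,1-\varepsilon)$, and $\Lambda=0$ elsewhere. For $F\in\mathcal F$,*
$$(1-\varepsilon)\int_0^1 g(F^{-1}(w))J'(w)\,dw\ \ge\ A_*=\min_s\int_0^1\Lambda(w-s)J'(w)\,dw>0,\tag{2.2}$$
*where $0\le s\le\varepsilon$ for $\mathcal G$, and $s=\varepsilon/2$ for $\mathcal G^s$. The infimum $A_*$ is approached by members whose contamination fraction is less than $\varepsilon$.*

**Proof.** The function $\Lambda$ is continuous and unimodal about $(1-\varepsilon)/2$, and $\Lambda((1-\varepsilon)G(y))=(1-\varepsilon)g(y)$. With $s=\varepsilon H(0)$ we have $F(y)-s\ge(1-\varepsilon)G(y)$ for $y\ge0$, and the reverse for $y\le0$. Hence
$$f(y)\ge(1-\varepsilon)g(y)\ge\Lambda(F(y)-s).$$
So both $A(F)$ and the left side of (2.2) are at least the stated minimum. This is positive because $\Lambda(\frac12-s)>0$.

Conversely, let $F_m=(1-\varepsilon_m)G+\varepsilon_mH_m$, where $\varepsilon_m\uparrow\varepsilon$ strictly and $H_m$ mixes $N(-m^2,m^2)$ and $N(m^2,m^2)$ with weights $s/\varepsilon$ and $1-s/\varepsilon$. Then $f_m\to(1-\varepsilon)g$ uniformly and $F_m\to s+(1-\varepsilon)G$ pointwise. Therefore $f_m(F_m^{-1}(w))\to\Lambda(w-s)$ boundedly, for almost all $w$. □

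Let $k_\alpha$ be the upper $\alpha$ point of $\chi^2_{d-q}$. By (2.1), the test that rejects when $2A_*S_n>k_\alpha$ has limiting level at most $\alpha$ at each fixed $F\in\mathcal F$. For a unit vector $c$, the uniform counterparts of $V_*$ and $\alpha$ are
$$\rho(c)=\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F}E_F\min\{L,\ n(c^T(\hat\theta-\theta))^2\},$$
$$\alpha^*=\limsup_{n\to\infty}\sup_{F\in\mathcal F}P_F(2A_*S_n>k_\alpha),\qquad\theta\in\omega.$$
The truncation at $L$ prevents events of vanishing probability from affecting $\rho(c)$. We consider three problems.

**(Q1)** Construct vanishing contaminations under which (2.1) fails, and find the limits.

**(Q2)** Find how large $\rho(c)/V_*$ and $\alpha^*$ can be.

**(Q3)** Find conditions under which $\rho(c)=V_*$ and $\alpha^*=\alpha$ for every design.

## 3. Solutions to the problems

Below, $Z\sim N(0,I_d)$, and $C$ denotes positive constants depending only on $J$. For a compact convex set $K$, we write $h_K(s)=\max_{x\in K}x^Ts$. The nearest-point map onto a closed convex set $K$ is $\Pi_K$.

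### The dispersion as a sum over crossings

For $t\in\mathbb R^d$ put $\mu_i=x_i^Tt/\sqrt n$, $\delta_{ij}=|\mu_i-\mu_j|$ and $\Delta=\max\delta_{ij}$. Then $\sum_{i<j}\delta_{ij}^2=n|t|^2$. The dispersion at $\theta+t/\sqrt n$ is $D(e-\mu)$. With $R_i$ the rank of $e_i$,
$$D(e-\mu)-D(e)=U_n(t)-t^TZ_n,\tag{3.1}$$
where
$$Z_n=n^{-1/2}\sum x_ia(R_i),\qquad U_n(t)=D(e-\mu)-\sum a(R_i)(e_i-\mu_i).$$
The law of $Z_n$ does not depend on $F$. It has mean zero, and $Z_n\Rightarrow Z$ by the central limit theorem for linear rank statistics (Hájek and Šidák, 1967).

The function $U_n$ is convex and nonnegative, and vanishes at 0. The same holds for $\Psi_n=EU_n$. Moreover $\Psi_n$ is differentiable, since at any fixed $t$ the residuals are almost surely distinct.

Let $b(\ell)=a(\ell+1)-a(\ell)$, and define
$$\Gamma(\ell)=\sum_{i:R_i\le\ell}(e_i-\mu_i)-\sum_{r\le\ell}(e-\mu)_{(r)}\ \ge0.\tag{3.2}$$
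Since $(e-\mu)_{(\ell)}$ lies between $e_{(\ell)}-\max\mu_i$ and $e_{(\ell)}-\min\mu_i$,
$$|\Gamma(\ell)-\Gamma(\ell-1)|\le\Delta.\tag{3.3}$$

Now consider the lines $s\mapsto e_i-s\mu_i$, $0<s<1$. Almost surely no three meet at a point. If lines $i$ and $j$ cross at time $s$, put
$$r_{ij}=(1-s)\delta_{ij}=\delta_{ij}-|e_i-e_j|,$$
and let $\ell_{ij}-1$ be the number of lines below the crossing. If they do not cross, put $r_{ij}=0$.

The slope of the sum of the lowest $\ell$ lines falls by $\delta_{ij}$ at each crossing with $\ell_{ij}=\ell$. Hence $\Gamma(\ell)$ is the sum of the $r_{ij}$ over these crossings. Summation by parts gives
$$U_n(t)=\sum_{\ell=1}^{n-1}b(\ell)\Gamma(\ell)=\sum_{i<j}r_{ij}\,b(\ell_{ij}).\tag{3.4}$$

**Lemma 2.** *For $n\ge n_0(J)$, every continuous $F$ and every $t$ with $\Delta\le1$,*
$$\operatorname{Var}U_n(t)\le C(\Delta+n^{-1})(1+\Psi_n(t))^2.$$

**Proof.** Write $U=U_n(t)$. By (A2), $b\le C/n$ and $\sum|b(\ell+1)-b(\ell)|\le C/n$. The set $I=\{\ell:b(\ell)>0\}$ is an interval of at least $n/C$ integers, and $b\ge1/(Cn)$ on $I$ except perhaps at its two ends.

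Let $\Gamma^*=\max_I\Gamma$. If $\Gamma^*>4\Delta$, then (3.3) gives at least $\min(\Gamma^*/\Delta,n)/C$ interior points of $I$ at which $\Gamma\ge\Gamma^*/2$. By (3.4), $U\ge\Gamma^*\min(\Gamma^*/\Delta,n)/(Cn)$. In all cases, therefore,
$$(\Gamma^*)^2\le C(\Delta^2+n\Delta U+U^2).$$

Let $U^{(i)}$ result from replacing $e_i$ by an independent copy, and put $T_i=\sum_{j\ne i}r_{ij}b(\ell_{ij})$. Then $T_i\le C\Delta$ and $\sum T_i=2U$. A crossing not involving line $i$ keeps its weight under the replacement, and its level changes by at most one. Thus
$$U-U^{(i)}\le T_i+\sum_{\ell\in I}\Gamma(\ell)\max_\pm\,(b(\ell)-b(\ell\pm1))_+\le T_i+C\Gamma^*/n,$$
where only levels in $\{1,\dots,n-1\}$ enter the maximum. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) yields
$$\operatorname{Var}U\le\sum_iE(U-U^{(i)})_+^2\le C\,(\Delta EU+EU^2/n+\Delta^2/n).$$
Since $U$ is bounded, we may substitute $EU^2=\operatorname{Var}U+(EU)^2$ and rearrange. □

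### Solution to problem (Q1)

For a compact convex $K$ and $\zeta\in\mathbb R^d$, put
$$\Xi_K(s)=|s-Z|^2+2h_K(s),\qquad W(K,\zeta)=\min_{\zeta+\omega}\Xi_K-\min_{\mathbb R^d}\Xi_K.$$
By Moreau's decomposition, $\Xi_K$ is minimized at $Z-\Pi_KZ$, with minimum $|Z|^2-\operatorname{dist}^2(Z,K)$. Applying this within $\omega$ as well gives
$$W(K,0)=\operatorname{dist}^2(Z,K)-\operatorname{dist}^2(\Pi_\omega Z,\Pi_\omega K).\tag{3.5}$$

**Theorem 1.** *Let $J$ be clipped and the design finite. Let $F$ have finite Fisher information, and put $K=\kappa\mathcal X$ for any $\kappa>0$. There are d.f.'s $F_n=(1-m_n)F+m_nH_n$, with finite Fisher information and $m_n=O(n^{-1/4})$, under which*
$$A(F)\sqrt n(\hat\theta-\theta)\Rightarrow Z-\Pi_KZ.$$
*If the true parameter lies in $\omega-\zeta/(A(F)\sqrt n)$, then also $2A(F)S_n\Rightarrow W(K,\zeta)$.*

**Proof.** Let $\gamma=J'(u-)>0$, fix $0<\beta<\min\xi_j$, and choose $\lambda>0$ with $\gamma\beta^2\lambda^2/2=\kappa$. Put $m_n=\lambda n^{-1/4}$. For large $n$, choose $z_n$ with
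$$(1-m_n)F(z_n)=u-\beta m_n.$$
Let $H_n$ have finite Fisher information and support in $[z_n,z_n+1/n]$. Then $F_n$ has finite information, by convexity.

Call the errors drawn from $H_n$ the *cluster*, and the others *ordinary*. Fix $t$, so that $\Delta=O(n^{-1/2})$. We split the last sum in (3.4) into three parts.

*Two ordinary errors.* Suppose $\mu_i>\mu_j$, and write $e_j=y$, $e_i=y+s\delta_{ij}$. The expected contribution of the pair is
$$(1-m_n)^2\delta_{ij}^2\int_0^1(1-s)\int f(y)f(y+s\delta_{ij})\,E[b(\ell_{ij})\mid e_i,e_j]\,dy\,ds.$$
Given these two errors, $\ell_{ij}/n\to F(y)$ in probability, uniformly in $i,j,s$. Since $J'$ is bounded and has only countably many discontinuities, $(n+1)E[b(\ell_{ij})\mid e_i,e_j]\to J'(F(y))$ for $F$-almost all $y$. By dominated convergence, the total expected contribution tends to $A(F)|t|^2/2$.

*One error of each kind.* The expected contribution of a pair is at most $Cn^{-1}m_n\delta_{ij}^2\sup f$. The total tends to zero.

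*Two cluster errors.* Define $\ell'_{ij}$ and $\Gamma'$ as before, using the cluster alone, and put $\ell_n=\beta nm_n$. The number of ordinary lines below a crossing of two cluster lines lies between the numbers of ordinary errors below $z_n-\Delta$ and below $z_n+1/n+\Delta$. Both counts are $nu-\ell_n+O_P(\sqrt n)$. Hence, uniformly over such crossings,
$$\ell_{ij}=nu+(\ell'_{ij}-\ell_n)+O_P(\sqrt n).$$
With probability tending to one, $(n+1)b(\ell_{ij})$ is therefore $\gamma+o(1)$ whenever $\ell'_{ij}<\ell_n-n^{2/3}$, and zero whenever $\ell'_{ij}>\ell_n+n^{2/3}$. By (3.3), $\Gamma'(\ell)\le\ell\Delta$, so the levels in between contribute $O(n^{-1/12})$. As $\ell_n^2\Delta/n=O(1)$, the cluster contributes
$$\frac\gamma n\sum_{\ell\le\ell_n}\Gamma'(\ell)+o_P(1).$$

With probability tending to one, each design point carries more than $\ell_n$ cluster errors. Then (3.2) gives, for $\ell\le\ell_n$,
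$$\Gamma'(\ell)=\ell\max_i\mu_i-\sum_{i\in I_\ell}\mu_i+O(\ell/n),$$
where $I_\ell$ indexes the $\ell$ smallest cluster errors. Given the cluster size $N\ge\ell$, the set $I_\ell$ is a uniformly random $\ell$-subset of $\{1,\dots,n\}$. The sum over it thus has second moment at most $\ell|t|^2/n$, and the last two terms contribute $o_P(1)$ in total. The first term contributes
$$\tfrac12\gamma\ell_n^2n^{-3/2}h_{\mathcal X}(t)+o(1)\to h_K(t).$$
The cluster's contribution is at most $CN^2\Delta/n$, which is bounded in $L^2$. So its expectation has the same limit.

Altogether $\Psi_n(t)\to A(F)|t|^2/2+h_K(t)$. By Lemma 2, $U_n(t)$ has this limit in probability. For convex functions such convergence is uniform on compact sets (Pollard, 1991). Thus (3.1), at $t=s/A(F)$, converges in law uniformly on compact sets to
$$\frac{\Xi_K(s)-|Z|^2}{2A(F)}.$$
This limit is strictly convex and tends to infinity with $|s|$. By convexity, the minimizers and the minima over $\mathbb R^d$ and over $\zeta+\omega$ converge jointly. □

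**Remark.** With $m_n=0$ only ordinary pairs occur, and that step uses neither clipping nor a finite design. This proves (2.1) under (A1) and (A2).

### Solution to problem (Q2)

For $d\ge2$ and $k>0$ put
$$\bar\alpha(k)=\tfrac12P(\chi^2_{d-1}>k)+\tfrac12P(\chi^2_d>k).$$
This is the probability that the squared distance from $Z$ to a ray issuing from the origin exceeds $k$. The same mixture occurs in the bound of Perlman (1969) for tests against cones.

**Theorem 2.** *Let $\mathcal F=\mathcal G$ and let $J$ be clipped. For each unit vector $c$,*
$$\frac d4\ \le\ \sup_{\rm designs}\frac{\rho(c)}{V_*}\ \le\ \frac d4+1.$$
*If $1\le q<d$, then*
$$\sup_{\rm designs}\alpha^*=\bar\alpha(k_\alpha).$$
*The upper bounds hold for every $J$ satisfying (A2).*

**Proof of the lower bounds.** We first show that every compact convex set containing 0 is a Hausdorff limit of sets $\kappa\mathcal X$. It suffices to treat $K=\operatorname{conv}\{0,w_1,\dots,w_r\}$. Spread mass $1-\eta$ evenly over the $2d$ points at distance $\sqrt d$ along the coordinate axes, and mass $\eta$ evenly over the points $w_j/\kappa$. Standardize this law. As $\eta\to0$ the standardizing map tends to the identity. Letting $\eta\to0$ and then $\kappa\to0$ gives $\kappa\mathcal X\to K$.

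Take $F\in\mathcal G$ with contamination fraction less than $\varepsilon$. The $F_n$ of Theorem 1 eventually lie in $\mathcal G$. By Lemma 1, $A(F)$ can be arbitrarily close to $A_*$. Also, $\Pi_KZ$ and $W(K,0)$ are continuous in $K$. Theorem 1 and Fatou's lemma therefore give, for every compact convex $K\ni0$,
$$\sup_{\rm designs}\frac{\rho(c)}{V_*}\ge E\big(c^T(Z-\Pi_KZ)\big)^2,\qquad \sup_{\rm designs}\alpha^*\ge P(W(K,0)>k_\alpha).$$

For the first bound, take $c$ as the last coordinate vector and write $s=(s',s_d)$. Put
$$\mathcal C=\{s:s_d\ge|s'|\},\qquad K_R=(-\mathcal C)\cap\{|s|\le R\}.\tag{3.6}$$
The cones $\mathcal C$ and $-\mathcal C$ are polar to each other, so $Z-\Pi_{K_R}Z=\Pi_{\mathcal C}Z$ when $|Z|\le R$. The last coordinate of $\Pi_{\mathcal C}Z$ is $(Z_d+|Z'|)/2$ if $|Z_d|\le|Z'|$, and $\max(Z_d,0)$ otherwise. Averaging its square over the sign of $Z_d$ gives $|Z|^2/4$ in the first case, and $Z_d^2/2\ge|Z|^2/4$ in the second. Letting $R\to\infty$ gives the bound $d/4$.

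For the second bound, take a unit vector $v\perp\omega$, and let $K$ be the convex hull of 0 and $\{R^2v+w:w\in\omega,\ |w|\le R\}$. Then $\Pi_\omega K$ is the ball of radius $R$ in $\omega$. The set $K$ contains the segment from 0 to $R^2v$, and lies in the cone of half-angle $\arctan(1/R)$ about $v$. By (3.5), as $R\to\infty$, $W(K,0)$ tends to the squared distance from $Z$ to the ray through $v$. Fatou's lemma gives the bound $\bar\alpha(k_\alpha)$. □

The upper bounds need three lemmas. Fix $0<A<A_*$ and a ball $B=\{|t|\le M\}$.

**Lemma 3.** *For all large $n$, the function $\Psi_n(t)-A|t|^2/2$ is convex on $B$ for every $F\in\mathcal F$.*

**Proof.** Let $t=t_0+sv$ move along a line in $B$, with $|v|=1$. Put $\nu_i=x_i^Tv/\sqrt n$, so that $\sum\nu_i=0$ and $\sum\nu_i^2=1$. The slope of $U_n$ along the line jumps by $|\nu_i-\nu_j|b(\ell)$ when residuals $i$ and $j$ cross with $\ell-1$ others below them.

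Change variables from $(e_i,e_j)$ to the time $s$ and height $y$ of the crossing. The Jacobian is $|\nu_i-\nu_j|$. Hence the second derivative of $\Psi_n$ along the line, as a measure, has density
$$\Psi_n''=\sum_{i<j}(\nu_i-\nu_j)^2\int f_i(y)f_j(y)\,Eb(1+N_{ij}(y))\,dy.$$
Here $f_i(y)=f(y+\mu_i)$, and $N_{ij}(y)$ counts the other residuals below $y$.

Let $\bar f=n^{-1}\sum f_i$, with d.f. $\bar F$. The count $N_{ij}(y)$ has mean within 2 of $n\bar F(y)$ and variance at most $n/4$. Let $j_0$ be continuous on $[0,1]$ with $0\le j_0\le J'$. By Chebyshev's inequality,
$$(n+1)Eb(1+N_{ij}(y))\ge\big(j_0(\bar F(y))-\eta_n\big)_+,$$
where $\eta_n\to0$ depends only on $j_0$. Also
$$\sum_{i<j}(\nu_i-\nu_j)^2f_if_j=n\bar f\,\min_r\sum_if_i(\nu_i-r)^2\ge n\bar f\,\min_if_i.$$
Using $f\ge(1-\varepsilon)g$ and substituting $w=\bar F(y)$, we obtain
$$\Psi_n''\ge\frac{n(1-\varepsilon)}{n+1}\int_0^1(j_0(w)-\eta_n)_+\min_ig(\bar F^{-1}(w)+\mu_i)\,dw.$$
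Now $|\bar F^{-1}(w)+\mu_i-F^{-1}(w)|\le2\max_j|\mu_j|\to0$, uniformly in $F$ and in $t\in B$. The density $g$ is bounded and uniformly continuous. Since $J'$ is Riemann integrable, $\int(J'-j_0)$ can be made arbitrarily small. The result follows from (2.2). □

When $F$ varies with $n$, the functions $\Psi_n$ need not stay bounded, so the usual convexity lemma does not apply. The next lemma requires only small relative errors. The idea of probing a convex function at points adapted to its shape also appears in Bubeck and Eldan (2018).

**Lemma 4.** *Let $\phi_n$ and $\tilde\phi_n$ be continuous convex functions on $B$, the former nonrandom. Suppose that, for every nonrandom sequence $t_n\in B$,*
$$\frac{\tilde\phi_n(t_n)-\phi_n(t_n)}{1+\phi_n(t_n)-\min_B\phi_n}\to0\quad\text{in probability}.$$
*Then $\min_B\tilde\phi_n-\min_B\phi_n\to0$ in probability.*

**Proof.** We may assume $\min\phi_n=0$. Evaluation at a minimizer gives $\min\tilde\phi_n\le o_P(1)$.

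Fix $\eta>0$ and put $B_j=\{t\in B:\phi_n(t)\le j\eta\}$. Take a simplex $T$ of maximal volume in $B_1$. Use affine coordinates, depending on $n$, in which its vertices are the origin and the coordinate vectors. Maximality gives $B_1\subset[-1,1]^d$. The midpoint of a minimizer and a point of $B_2$ lies in $B_1$, so $B_2\subset[-3,3]^d$.

Let $\mathcal N$ consist of the points of $B\cap[-6,6]^d$ whose coordinates are multiples of $1/(2d)$. Its cardinality is bounded in $n$. Hence, with probability tending to one,
$$\tilde\phi_n\le\tfrac32\eta\ \text{ on }T,\qquad \tilde\phi_n>\min(\phi_n,2\eta)-\tfrac12\eta\ \text{ on }\mathcal N.\tag{3.7}$$
(The first inequality need only be checked at the vertices.)

Suppose that (3.7) holds and $\tilde\phi_n(t^*)\le-3\eta$ for some $t^*\in B$. Put $\lambda=\min(\frac12,5/\|t^*\|_\infty)$. The simplex $\lambda t^*+(1-\lambda)T$ lies in $B\cap[-6,6]^d$ and contains the cube $\lambda t^*+[0,1/(2d)]^d$. It therefore contains some $t\in\mathcal N$.

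If $\lambda=\frac12$, convexity gives $\tilde\phi_n(t)\le-\frac34\eta$. If $\lambda<\frac12$, then $\|t\|_\infty\ge4$, so $\phi_n(t)>2\eta$, while convexity gives $\tilde\phi_n(t)\le\frac32\eta$. Both cases contradict (3.7). □

Now let $\Psi\ge0$ be any differentiable convex function on $\mathbb R^d$ such that $\Psi(0)=0$ and $\Psi(t)-A|t|^2/2$ is convex on $B$. Let $\Psi^*(z)$ and $\Psi^*_\omega(z)$ be the maxima of $z^Tt-\Psi(t)$ over $B$ and over $B\cap\omega$. Let $\tau(z)$ be the maximizer over $B$, and put $\Sigma=\{z:\tau(z)\in\omega\}$.

Adding the optimality conditions at $z$ and $z'$ gives
$$A|\tau(z)-\tau(z')|^2\le(z-z')^T(\tau(z)-\tau(z')).\tag{3.8}$$
Thus $\tau=\nabla\Psi^*$ is $1/A$-Lipschitz, $\tau(0)=0$, and
$$\Psi^*(z+h)\le\Psi^*(z)+h^T\tau(z)+|h|^2/(2A).\tag{3.9}$$

**Lemma 5.** *For every $z$,*
$$\max\big\{2A(\Psi^*(z)-\Psi^*_\omega(z)),\ A^2\operatorname{dist}^2(\tau(z),\omega)\big\}\le\operatorname{dist}^2(z,\Sigma).\tag{3.10}$$
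*Moreover, for unit vectors $c$ and $k>0$:*

(i) *$A^2E(c^T\tau(Z))^2\le1+d/4$. If $q\ge1$, then $P(\operatorname{dist}^2(Z,\Sigma)>k)\le\bar\alpha(k)$.*

(ii) *If $\Psi$ is even, then $A^2E(c^T\tau(Z))^2\le1$ and $P(\operatorname{dist}^2(Z,\Sigma)>k)\le P(\chi^2_{d-q}>k)$.*

**Proof.** If $z'\in\Sigma$, then $\tau(z')$ is a candidate in the maximum defining $\Psi^*_\omega(z)$. Hence
$$\Psi^*_\omega(z)\ge\Psi^*(z')+(z-z')^T\tau(z').$$
With (3.9), this bounds the first term in (3.10). The Lipschitz property bounds the second.

(i) By the Gaussian Poincaré inequality, a 1-Lipschitz function of $Z$ has variance at most 1. This applies to $Ac^T\tau(Z)$. Taking $z'=0$ in (3.8) gives $|A\tau(z)-z/2|\le|z|/2$. Hence
$$|E\,Ac^T\tau(Z)|\le E|Z|/2\le\sqrt d/2,$$
which proves the first claim.

Next take a unit vector $v\in\omega$. The points $\nabla\Psi(sv)$, $0\le s\le M$, followed by $\nabla\Psi(Mv)+sv$, $s\ge0$, form a continuous unbounded curve starting at 0. The map $\tau$ sends this curve into the span of $v$. So $\Sigma$ contains a point of every norm.

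Condition on $|Z|=R$. If $R^2\le k$, then $Z$ is within $\sqrt k$ of $0\in\Sigma$. Otherwise put $r=\sqrt{R^2-k}$. On the sphere of radius $R$, the points within $\sqrt k$ of the ray through $v$ form exactly the cap $\{|z-rv|^2\le k\}$. A congruent cap lies within $\sqrt k$ of any point of $\Sigma$ with norm $r$. Integrating over $R$ proves the second claim.

(ii) Here $\tau$ is odd, so $E\tau(Z)=0$ and the Poincaré inequality gives the first claim. The second is trivial if $q=0$. For $q\ge1$ we use the waist inequality for odd maps (Akopyan and Karasev, 2018, Theorem 4.2). It states that if $\psi:\mathbb R^d\to\mathbb R^{d-q}$ is odd and continuous, then every radially symmetric measure gives the $r$-neighbourhood of $\psi^{-1}(0)$ at least as much mass as the $r$-neighbourhood of a $q$-dimensional subspace. Apply this to the law of $Z$, with $\psi=\Pi_{\omega^\perp}\tau$ and $r=\sqrt k$. □

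**Proof of the upper bounds in Theorem 2.** Take any sequence $F_n\in\mathcal F$. By Lemma 3, the preceding construction applies to $\Psi_n$ for large $n$, giving $\tau_n$ and $\Sigma_n$. Define $U_n^*$ and $U^*_{n,\omega}$ by the same maxima.

For fixed $z$, the function $\phi_n(t)=\Psi_n(t)-z^Tt$ satisfies
$$1+\Psi_n\le(1+M|z|)(1+\phi_n-\min\phi_n)\quad\text{on }B.$$
Lemmas 2 and 4 therefore give $U_n^*(z)-\Psi_n^*(z)\to0$ in probability. Both functions are $M$-Lipschitz, so the convergence is uniform on compact sets. The same holds within $\omega$.

If $\tilde t$ minimizes (3.1) over $B$, then by (3.9), for each fixed $h$,
$$h^T\tilde t\le U_n^*(Z_n+h)-U_n^*(Z_n)\le h^T\tau_n(Z_n)+|h|^2/(2A)+o_P(1).$$
Taking small $h$ of both signs along each axis shows that $\tilde t=\tau_n(Z_n)+o_P(1)$, uniformly over the minimizers.

On the event $|Z_n|\le AM/2$ we have $|\tau_n(Z_n)|\le M/2$. Apart from an event of vanishing probability, all minimizers over $B$ are then interior. By convexity they are exactly the global minimizers. The same argument applies within $\omega$. Thus, on $|Z_n|\le AM/2$,
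$$\sqrt n(\hat\theta-\theta)=\tau_n(Z_n)+o_P(1),\qquad S_n=\Psi_n^*(Z_n)-\Psi^*_{n,\omega}(Z_n)+o_P(1),\tag{3.11}$$
the second relation holding when $\theta\in\omega$.

The functions $\tau_n$ and $\operatorname{dist}(\cdot,\Sigma_n)$ are Lipschitz uniformly in $n$, and weak convergence is uniform over bounded Lipschitz classes. So the bounds in Lemma 5(i) hold in the limit superior with $Z_n$ in place of $Z$. Combine them with (3.10) and (3.11), and then let $M\to\infty$ and $A\uparrow A_*$. Since the sequence $F_n$ was arbitrary, $\rho(c)\le(1+d/4)V_*$ and $\alpha^*\le\bar\alpha(k_\alpha)$. □

**Remark.** Wang and Wiens standardize the drop by $A(G)\ge A_*$, which can only increase the size. Taking $F=G$ in the construction gives the lower bounds, with $V(G)$ and $A(G)$ in place of $V_*$ and $A_*$, for any class containing all sufficiently small contaminations of $G$. This includes Kolmogorov and Lévy neighbourhoods. The upper bounds are proved only for contamination neighbourhoods.

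### Solution to problem (Q3)

**Theorem 3.** *Suppose that $\mathcal F=\mathcal G^s$, or that $\mathcal F=\mathcal G$ and $J$ is smooth. Then, for every design, every unit vector $c$ and $0\le q<d$,*
$$\rho(c)=V_*,\qquad\alpha^*=\alpha,$$
*and*
$$\limsup_{n\to\infty}\sup_{F\in\mathcal F}P_F\big(n\operatorname{dist}^2(\hat\theta-\theta,\omega)>V_*k_\alpha\big)=\alpha.$$

**Proof.** The lower bounds follow from (2.1). For the upper bounds we repeat the preceding proof along an arbitrary sequence $F_n$, using Lemma 5(ii).

If $F_n$ is symmetric, then $\Psi_n(t)=E[D(e-\mu)-D(e)]$ is even, because $D(-w)=D(w)$. This settles the first case.

Now let $J$ be smooth. Put $\Delta_n=2M\max|x_i|/\sqrt n$, which bounds $\Delta$ on $B$, and
$$p_n=\max_y\,[F_n(y+\Delta_n)-F_n(y)].$$
Passing to subsequences, we may assume that either $p_n\to0$ or $p_n\ge p>0$.

Suppose $p_n\to0$. Given $e_i,e_j$ with $r_{ij}>0$, the count $\ell_{ij}-1$ is a sum of $n-2$ independent indicators. Their means are all within $p_n$ of $F_n(\min(e_i,e_j))$. Since $J'$ is uniformly continuous and bounded away from zero, uniformly on $B$ we have
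$$\Psi_n(t)=\frac{1+o(1)}{n+1}\sum_{i<j}E\big[r_{ij}\,J'(F_n(\min(e_i,e_j)))\big].$$
Interchanging $e_i$ and $e_j$ has the same effect on $r_{ij}$ as replacing $t$ by $-t$. The last sum is therefore even. Consequently
$$\tfrac12(\Psi_n(t)+\Psi_n(-t))=(1+o(1))\Psi_n(t)$$
uniformly on $B$. This even part inherits the convexity in Lemma 3, and it approximates $U_n$ as Lemma 4 requires. Use it in place of $\Psi_n$ in (3.11), and apply Lemma 5(ii).

Suppose instead that $p_n\ge p>0$. For $\delta=\delta_{ij}\le\Delta_n$, the function $F_n(y+\delta)-F_n(y)$ has integral at least $p\delta$ over some interval of length $2\Delta_n$. By the Cauchy–Schwarz inequality,
$$Er_{ij}=\tfrac12E(\delta-|e_1-e_2|)_+=\tfrac12\int[F_n(y+\delta)-F_n(y)]^2dy\ge\frac{p^2\delta^2}{4\Delta_n}.$$
Since $b\ge1/(Cn)$ at every level, $\Psi_n(t)\ge p^2|t|^2/(C\Delta_n)$ on $B$. But $\Psi_n(\tau_n(z))\le z^T\tau_n(z)$, so $|\tau_n(z)|\le C\Delta_n|z|/p^2$. Also $0\le\Psi^*_{n,\omega}(z)\le\Psi_n^*(z)\le|z||\tau_n(z)|$. Both right sides in (3.11) are thus $o_P(1)$, and the upper bounds hold trivially. □

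**Remark.** Let $G=\Phi$ and let $J$ be the minimax scores in (1.1). Over $\mathcal G^s$, the value $V_*$ is the reciprocal of Huber's minimum Fisher information (Jaeckel, 1971). Theorem 3 shows that this bound is attained uniformly, for every design.

**Remark.** The loss in Theorem 2 can be removed at arbitrarily small cost. Approximate $J'$ in $L^1$ by positive, continuously differentiable functions symmetric about $\frac12$, then integrate and normalize. The resulting scores are smooth. Their values of $\sup|J|$, $A(G)$ and, by (2.2), $V_*$ converge to those of $J$. They are therefore nearly as good by each criterion of Wang and Wiens, and Theorem 3 applies to each of them over all of $\mathcal G$.

## 4. Numerical values and examples

Table 4.1 evaluates the worst-case size in Theorem 2.

**Table 4.1.** Supremum over designs of the asymptotic size of a nominal 5% test of one slope

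| Number of slopes $d$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Clipped scores, arbitrary contamination | 0.098 | 0.213 | 0.500 | 0.938 |
| Smooth scores, or symmetric contamination | 0.05 | 0.05 | 0.05 | 0.05 |

**Example 1.** Linear growth of the risk already occurs in factorial designs. Take $d$ binary factors, crossed in proportional frequencies, each at its upper level in 10% of the runs. After standardization, $\mathcal X=[-\frac13,3]^d$.

In Theorem 1 take $F=G$ and $\kappa=0.6$. The coordinates of the limit are independent copies of
$$(Z_1-1.8)_+-(-Z_1-0.2)_+,$$
which has mean $-0.293$. For $c=(1,\dots,1)/\sqrt d$ and any clipped scores, it follows that $\rho(c)\ge0.085\,d\,V(G)$ over $\mathcal G$.

**Example 2.** With clipped scores the power can collapse as well. Let $\omega=\{s_d=0\}$, $F=G$ and $\zeta=(0,\dots,0,\sqrt d/2)$. Under $G$ itself, the statistic $2A(G)S_n$ has limiting noncentrality $d/4$ at this alternative.

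For $K_R$ as in (3.6), $h_{K_R}(s)=R\operatorname{dist}(s,\mathcal C)$. Hence, as $R\to\infty$,
$$W(K_R,\zeta)\to\operatorname{dist}^2(Z,\mathcal C\cap(\zeta+\omega))-\operatorname{dist}^2(Z,\mathcal C).$$
When $|Z'|\ge\max(|Z_d|,\sqrt d/2)$, this limit equals $\frac12(|Z'|+Z_d-\sqrt d)^2$. As $d\to\infty$, we have $|Z'|-\sqrt d\Rightarrow N(0,\frac12)$, so the limit converges in law to $\frac34\chi^2_1$.

Now approximate $K_R$ by $\kappa\mathcal X$, noting that $W(K,\zeta)$ is continuous in $K$. For every sufficiently large $d$, Theorem 1 gives a finite design and a vanishing contamination under which the power is eventually below $\alpha$. At $G$ itself, the limiting power tends to one as $d\to\infty$.

These are evaluations of limits, not finite-sample results. The designs that approach the bounds in Theorem 2 are very unbalanced, and for them the contamination fraction $m_n$ is small only when $n$ is very large.
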